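\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,paralist,natbib,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\view}{\mathrm{view}}

\title{Polynomial Inapproximability of Conditional Regression and Red-Blue Set Cover Under Almost Quasipolynomial Reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In {\em conditional linear regression}, one looks for a $k$-DNF over $n$ Boolean attributes that selects a sizable part of a distribution, together with a linear rule that predicts well on that part. The known efficient algorithms for general distributions exceed the optimal loss by a factor of $n^{O(k)}$. Hainline, Juba, Le and Woodruff asked whether such a blow-up is necessary. We show that for every fixed $k$ and $p$, a blow-up of $n^{ck/p}$ in the $\ell_p$ loss is unavoidable, where $c>0$ is an absolute constant, unless NP has randomized algorithms running in {\em almost quasipolynomial} time $\exp((\log N)^{O((\log\log\log N)^2)})$. Under the same assumption, Red-Blue Set Cover, or equivalently depth-three Minimum Monotone Satisfying Assignment, cannot be approximated within a fixed power of the instance size. The published worst-case lower bounds for that problem are subpolynomial. Our main tool is a reduction, built from Ruzsa--Szemer\'edi graphs, in which a family of sets with short names jointly stores a much longer label, and every dense subfamily must pay for every part of that label.
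\end{abstract}

\section{Introduction}
A linear model that fits a whole population badly may still fit some part of it well. Juba~\citeyearpar{juba17} turned the search for such a part into a computational problem. Each example carries Boolean attributes $\vec X\in\{0,1\}^n$, real attributes $\vec Y$, and a target $Z$. We want a $k$-DNF of probability about $\mu$, and a linear rule whose loss is small conditioned on that $k$-DNF. For sparse rules, Hainline et al.~\citeyearpar{hjlw18} recovered a condition of nearly the optimal probability, at the price of a factor $\tilde O(n^{k/2})$ in the loss. They closed by pointing out that no lower bound on this factor was known.

The obstacle is combinatorial. Once the linear rule is fixed, we must choose terms that cover many well-predicted points and few badly predicted ones. This is {\em Red-Blue Set Cover}. With $m$ sets, it can be approximated within $\tilde O(m^{1/3})$~\citep{cmv23}. Reductions from probabilistically checkable proofs (PCPs) rule out only factors of the form $m^{o(1)}$. The usual route to a factor $m^{c}$ would go through the Sliding Scale Conjecture of Bellare et al.~\citeyearpar{bglr93}, which asks for a PCP with constantly many queries and polynomially small error.

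In this work we obtain a polynomial factor without constructing such a PCP. Call a running time {\em almost quasipolynomial} if it is at most
\[
\exp\left((\log N)^{O((\log\log\log N)^2)}\right)=2^{2^{(\log\log N)^{1+o(1)}}}
\]
on inputs of length $N$. For comparison, quasipolynomial time is $2^{2^{O(\log\log N)}}$. Assume that some problem in NP has no randomized almost quasipolynomial-time algorithm. We show that there is an absolute constant $c>0$ for which the following hold.
\begin{compactenum}
\item Red-Blue Set Cover on instances of size $S$ has no $S^c$-approximation in polynomial, or even quasipolynomial, time. This remains true if the algorithm need only cover an $S^{-c}$ fraction of the blue elements (Theorem~\ref{rbsc-thm}).
\item For all fixed $k$ and $p$, conditional and reference class $\ell_p$ regression with $k$-DNF conditions have no efficient $n^{ck/p}$-approximation, even with a single real attribute (Theorem~\ref{reg-thm}). For sparse regression with fixed $p$, the best achievable blow-up is therefore $n^{\Theta(k)}$.
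\end{compactenum}
We do not prove NP-hardness, and our constant $c$ is small.

To see what stands in the way, recall the standard reduction from a PCP. It creates a blue element for each random string, a red element for each question with an answer, and a set for each accepting list of answers. Suppose that there are $R$ answers of $d$ bits each, and that the PCP withstands a prover who offers $2^{cd}$ candidates for every answer. The gap is then $2^{cd}$, but there are about $2^{Rd}$ sets. So the exponent decays as $1/R$.

Our main step, Theorem~\ref{gadget-thm}, removes this decay for $R$ as large as $d^{\Omega(1/\log\log d)}$. We write the $R$ answers into a matrix $X$ of dimension $O(d)$, each answer on its own induced matching of a bipartite graph. A set is named by a constant number of pairs $(a,Xa)$, so its name is far too short to determine the answers. It contains a red element for {\em every} possible answer to every question. As $a$ varies, the red elements of a wrong answer collide so often that their total cost is negligible, while those of the stored answer do not collide at all. Conversely, a cheap cover must contain a dense piece of the graph of some linear map, and every linear map avoids collisions for some answer to each question.

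It remains to build a proof system with few answers, each of length $O(d)$ and at an address of length $O(d)$, that withstands $2^{cd}$ candidates per answer. Recursive degree reduction takes $L\approx\log\log N$ levels, and normally each level lengthens the addresses by $\Theta(d)$ bits. In Theorem~\ref{system-thm} we repeat each level $L$ times over a smaller field, and treat the repetitions separately from then on. This keeps the addresses short and uses $L^{O(L)}$ answers, which the first reduction can absorb.

\subsection{Relationship to other work}
Red-Blue Set Cover was introduced by Carr et al.~\citeyearpar{cdkm00}. An algorithm of Peleg~\citeyearpar{peleg07}, adapted by Zhang et al.~\citeyearpar{zmj17}, is the source of the factor $\tilde O(n^{k/2})$ above. Dinur and Safra~\citeyearpar{ds04} proved NP-hardness within $2^{\log^{1-o(1)}m}$. Applying the standard reduction to the PCP of Dinur, Harsha and Kindler~\citeyearpar{dhk15} gives $m^{1/\mathrm{poly}\log\log m}$. Chlamt\'a\v{c} et al.~\citeyearpar{cdm17,cmv23} obtained the much larger factor $m^{1/4-\epsilon}$ from the hypergraph Dense versus Random conjecture, which asserts that a specific planted problem is hard on average. Guruswami et al.~\citeyearpar{glrz26} give a recent account of the problem and its parameterized version.

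Our assumption is far weaker than the Exponential Time Hypothesis. It is unaffected by the recently announced refutations of that hypothesis, which give time $2^{O(N/\sqrt{\log N})}$ \citep[see][Theorem 2.2]{kkn26}.

Many of our ingredients are borrowed. Recursive degree reduction by power substitution comes from Dinur et al.~\citeyearpar{dfkrs11}. Dividing out a claimed value is a standard device, used for example by Ben-Sasson et al.~\citeyearpar{bgks20}. The selection of cores in Lemma~\ref{core-lem} is a density-restoring argument in the style of G\"o\"os et al.~\citeyearpar{glmwz16}. Graphs made of large induced matchings go back to Ruzsa and Szemer\'edi~\citeyearpar{rs78}, and Lemma~\ref{rs-lem} is a version of the construction of Fischer et al.~\citeyearpar{flnrrs02}. The use of additive combinatorics to analyze linearity tests follows Samorodnitsky~\citeyearpar{sam07}. The new contributions are the use of induced matchings to store long labels in a covering instance, and the branching proof system designed to fit it.

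\section{Preliminaries}
Logarithms are base two, and $[L]=\{1,\ldots,L\}$. Inputs are assumed to be sufficiently large.

\subsection{The regression and covering tasks}

\begin{definition}[Conditional $\ell_p$ regression]\label{reg-def}
We are given parameters $\mu,\eta,\epsilon>0$ and independent samples of a bounded triple $(\vec X,\vec Y,Z)$. The {\em loss} of a rule $\vec a$ on a condition $\varphi$ is $\bbE[|\langle\vec a,\vec Y\rangle-Z|^p\mid\varphi(\vec X)]^{1/p}$. We are promised that some $k$-DNF of probability at least $(1+\eta)\mu$ admits a bounded rule of loss at most $\epsilon$. An {\em $\alpha$-approximation} returns, with probability at least $0.9$, a $k$-DNF of probability at least $(1-\eta)\mu$ and a rule of loss at most $\alpha\epsilon$ on it. In the {\em reference class} version, both $k$-DNFs must also be true at a given point $\vec x^*$.
\end{definition}

As in the algorithms of Hainline et al., the returned condition must itself be a $k$-DNF. Their reference class task solves the version above when its loss parameter is set to $\epsilon$.

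\begin{definition}[Red-Blue Set Cover]
An instance consists of blue elements, red elements with nonnegative weights, and a list of sets of elements. For a family $\cF$ of these sets, $\cov(\cF)$ is the fraction of the blue elements in its union, and $\cost(\cF)$ is the weight of the red elements in its union. The task is to minimize $\cost(\cF)$ subject to $\cov(\cF)=1$. The {\em size} of an instance with unit weights is its total number of sets and elements.
\end{definition}

\subsection{Charging systems}
The two halves of the proof meet at the following problem.

\begin{definition}[Charging system]
A {\em charging system} of width $d$ has $R$ variables ranging over $\{0,1\}^d$, a finite set $\Omega$ with nonnegative weights $\wt$, and a multiset $\Sigma$ of {\em seeds}. Each seed has a list of {\em charges}. A charge consists of three variables, not necessarily distinct, and a function from their values to $\Omega$.

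A set $W\subseteq\Omega$ {\em serves} a seed if some assignment to the variables sends all of that seed's charges into $W$. The assignment may depend on the seed.

The system is {\em $C$-bounded} if $|\Sigma|$, $|\Omega|$ and the number of charges per seed are at most $2^{Cd}$, and every nonzero weight lies in $[2^{-Cd},2^{Cd}]$.
\end{definition}

Functions are given by their tables, and weights are rationals of bit length $O(d)$. We can impose a {\em constraint} on three variables by charging an element of weight $0$ when it holds, and an element of weight $2^d$ when it fails. A set of weight less than $2^d$ can then serve a seed only through assignments that satisfy the constraint.

\subsection{Two inverse theorems}
The first theorem we need is a standard consequence of the Balog--Szemer\'edi--Gowers theorem \citep[see][]{tv06} and the polynomial Freiman--Ruzsa theorem.

\begin{theorem}[Gowers et al.~\citeyearpar{ggmt23}]\label{pfr-thm}
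Let $U\subseteq\bbF_2^D\times\bbF_2^D$ be the graph of a partial function, and let $\theta\le1/2$. If the equation $u_1+u_2=u_3+u_4$ has at least $\theta2^{3D}$ solutions in $U$, then the graph of some affine map contains $\theta^{O(1)}2^D$ points of $U$. The implied constant is absolute.
\end{theorem}

Indeed, those two theorems give a coset of a subgroup of size at most $2^D$ that contains $\theta^{O(1)}2^D$ points of $U$. These points have distinct first coordinates. The coset is therefore covered by $\theta^{-O(1)}$ graphs of affine maps, and we take the best one.

The second is the line-versus-point test in the plane. It was first analyzed for small agreement by Arora and Sudan~\citeyearpar{as03}.

\begin{theorem}[Harsha et al.~\citeyearpar{hkss23}, Theorem 1.4]\label{ldt-thm}
There is a constant $\tau_0\in(0,1]$ with the following property. Let $f:\bbF_q^2\to\bbF_q$, and assign to each line a univariate polynomial of degree at most $\Delta$. Suppose that at a random point of a random line, the line's polynomial agrees with $f$ with probability at least $2\theta$, where $\theta>(\Delta/q)^{\tau_0}$. Then some polynomial of total degree at most $\Delta$ agrees with $f$ on at least a $\theta$ fraction of the plane.
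\end{theorem}

\section{The induced-matching reduction}
We first convert a charging system into a covering instance of size $2^{O(d)}$. The point is that the constant in the exponent does not depend on $R$.

\begin{theorem}[Charging systems to covering]\label{gadget-thm}
There is an absolute constant $C_0$, and for every $C$ a constant $C'\ge1$, such that the following holds. Given a $C$-bounded charging system with $R\ge4$ variables and width $d\ge R^{C_0\log\log R}$, we can construct in time $2^{C'd}$ a Red-Blue Set Cover instance, with nonzero weights in $[2^{-C'd},2^{C'd}]$, such that:
\begin{compactenum}[(i)]
\item If $W$ serves every seed, then some family has coverage $1$ and cost at most $\wt(W)+2$.
\item If some family has coverage at least $\delta$ and cost at most $1/\delta$, where $\delta\le1/2$, then some $W$ of weight at most $\delta^{-C'}$ serves at least a $\delta/4$ fraction of the seeds.
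\end{compactenum}
\end{theorem}

We call the two sides of a bipartite graph its rows and columns. A matching is {\em induced} if no other edge joins one of its rows to one of its columns.

\begin{lemma}[After Fischer et al.~\citeyearpar{flnrrs02}]\label{rs-lem}
For some $D_0\le R^{C_0\log\log R}$, we can construct in time $D_0^{O(1)}$ a bipartite graph with $D_0$ rows and $D_0$ columns that is the edge-disjoint union of $R$ induced matchings of size $D_0/4$.
\end{lemma}
\begin{proof}
Let $\ell=O(\log R)$ be even with $2Re^{-\ell/8}<1$. By Hoeffding's inequality we can greedily choose $\xi_1,\ldots,\xi_R\in\{\pm1\}^\ell$ with $|\langle\xi_i,\xi_j\rangle|\le\ell/2$ for $i\ne j$. Index the rows and the columns by $\mathbb Z_{2\ell}^\ell$. The $i$th matching joins row $x$ to column $x+\xi_i$ whenever $\langle x,\xi_i\rangle\in[0,\ell/2)$ modulo $2\ell$. This holds for exactly a quarter of the rows.

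The columns $x'$ of this matching have $\langle x',\xi_i\rangle\in[\ell,3\ell/2)$. An edge of another matching that leaves one of its rows ends at a column with $\langle x',\xi_i\rangle\in[-\ell/2,\ell)$. These intervals are disjoint modulo $2\ell$.
\end{proof}

By taking disjoint copies we get such a graph with $D$ rows and $D$ columns, where $40d\le D\le41d$. Call its matchings $M_1,\ldots,M_R$. For $y\in\bbF_2^{M_i}$ and $a,b\in\bbF_2^D$, define
\[
\view_{i,y}(a,b)=\Big((a_x)_{x\text{ not a column of }M_i},\ \ (b_{\mathrm{row}(e)}+y_e\,a_{\mathrm{col}(e)})_{e\in M_i}\Big)\in\bbF_2^D .
\]

\begin{lemma}\label{view-lem}
\begin{compactenum}[(a)]
\item For any strings $Y_i\in\bbF_2^{M_i}$, $i\in[R]$, there is a matrix $X$ such that for all $i$ and $y$, the map $a\mapsto\view_{i,y}(a,Xa)$ has rank $D-\mathrm{dist}(y,Y_i)$, where $\mathrm{dist}$ is Hamming distance.
\item For every $X\in\bbF_2^{D\times D}$ and every $i$, there is a $y$ for which this map is invertible.
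\end{compactenum}
\end{lemma}
\begin{proof}
Let $X_i$ be the submatrix of $X$ on the rows and columns of $M_i$, ordered so that $M_i$ is the diagonal. The view contains all the other $3D/4$ coordinates of $a$. So the rank of the map is $3D/4+\mathrm{rank}(X_i+\mathrm{diag}(y))$.

For (a), put $1+(Y_i)_e$ in position $e\in M_i$, and put zero off the graph. Since the matchings are induced, $X_i$ is diagonal. The $e$th diagonal entry of $X_i+\mathrm{diag}(y)$ is $1$ exactly when $y_e=(Y_i)_e$.

For (b), choose the entries of $y$ in order. If the leading principal minor of order $j-1$ equals $1$, then the one of order $j$ equals $y_j$ plus a quantity that is already determined. So it too can be made $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gadget-thm}]
Greedily construct a code $\mathrm{Enc}:\{0,1\}^d\to\bbF_2^{D/4}$ of distance at least $D/16$. This is possible by the Gilbert--Varshamov bound, since the rate is at most $1/10$. Let $\mathrm{Dec}$ decode to a nearest codeword. Fix an integer $\kappa\ge 32(C+1)$ and put $t=3\kappa$.

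\paragraph{Construction.}
The blue elements are the tuples $(\rho,a_0,\ldots,a_t)$ with $\rho\in\Sigma$ and $a_j\in\bbF_2^D$. There are two kinds of red elements. A {\em table element} $(\rho,a,b)$, with $a,b\in\bbF_2^D$, has weight $2^{-D}/|\Sigma|$. A {\em view element} $(\omega,\zeta)$, with $\omega\in\Omega$ and $\zeta\in\bbF_2^{tD}$, has weight $2^{-tD}\wt(\omega)$.

For each blue element and each $b_0,\ldots,b_t\in\bbF_2^D$ there is one set. It contains that blue element and the following red ones:
\begin{compactitem}
\item The table elements $(\rho,a_j,b_j)$ for $0\le j\le t$, and $(\rho,a_0+a_j,b_0+b_j)$ for $1\le j\le t$.
\item A view element $(\omega,\zeta)$ for each charge $(i_1,i_2,i_3,f)$ of $\rho$ and {\em each} $y_1,y_2,y_3\in\bbF_2^{D/4}$. Here $\omega=f(\mathrm{Dec}\,y_1,\mathrm{Dec}\,y_2,\mathrm{Dec}\,y_3)$, and $\zeta$ lists $\view_{i_h,y_h}(a_j,b_j)$ for $h=1,2,3$ and $(h-1)\kappa<j\le h\kappa$.
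\end{compactitem}
The construction takes time $2^{O(d)}$.

\paragraph{Completeness.}
For each seed $\rho$, let $V_1,\ldots,V_R$ be an assignment whose charges lie in $W$. Let $X_\rho$ be the matrix that Lemma~\ref{view-lem}(a) gives for $Y_i=\mathrm{Enc}(V_i)$. Cover each blue element by its set with $b_j=X_\rho a_j$ for all $j$. The table elements used have total weight $1$.

If $\mathrm{Dec}\,y_h=V_{i_h}$ for all three $h$, then $\omega\in W$. All such view elements together weigh at most $\wt(W)$. Otherwise some $y_h$ is at distance at least $D/32$ from $Y_{i_h}$. For a fixed seed, charge and triple $(y_1,y_2,y_3)$, the string $\zeta$ then takes at most $2^{tD-\kappa D/32}$ values as the $a_j$ vary. Summing over seeds, charges and triples, these view elements weigh at most
\[
2^{Cd}\cdot2^{Cd}\cdot2^{3D/4}\cdot2^{Cd}\cdot2^{-\kappa D/32}\le1 .
\]

\paragraph{Soundness.}
Consider a family with coverage at least $\delta$ and cost at most $1/\delta$. Let $A_\rho$ be the set of pairs $(a,b)$ for which it covers $(\rho,a,b)$, and put $K=4/\delta^2$. For at least a $\delta/2$ fraction of the seeds, it covers at least a $\delta/2$ fraction of that seed's blue elements. At most a $\delta/4$ fraction of the seeds have $|A_\rho|>K2^D$. So at least a $\delta/4$ fraction of the seeds have both large coverage and $|A_\rho|\le K2^D$. Fix such a seed, write $A=A_\rho$, and keep one set of the family for each of its covered blue elements. Below, fractions of blue elements refer to this seed.

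We first find a linear map. Call a pair $(a_0,b_0)$ {\em frequent} if the kept sets use it for at least a $\delta/(4K)$ fraction of the tuples $(a_1,\ldots,a_t)$. The other pairs account for at most a $\delta/4$ fraction of the blue elements. So at least a $\delta/4$ fraction of the vectors $a_0$ have a frequent pair. Choose one for each, obtaining the graph $U$ of a partial function. For each $u\in U$, at least $\delta2^D/(4K)$ elements $u'=(a_1,b_1)$ of $A$ satisfy $u+u'\in A$.

Write $E(B,B')$ for the number of solutions of $u_1+u'_1=u_2+u'_2$ with $u_1,u_2\in B$ and $u'_1,u'_2\in B'$. Two applications of Cauchy--Schwarz give
\[
E(U,A)\ge\frac{(|U|\,\delta2^D/(4K))^2}{|A|},\qquad
E(U,U)\ge\frac{E(U,A)^2}{E(A,A)}\ge\frac{E(U,A)^2}{|A|^3}\ge\delta^{O(1)}2^{3D}.
\]
By Theorem~\ref{pfr-thm}, there are $X$ and $e_0$ such that $\delta^{O(1)}2^D$ frequent pairs satisfy $b_0=Xa_0+e_0$. Keep only the sets that satisfy this equation. They account for a fraction $\delta_1\ge\delta^{O(1)}$ of the blue elements.

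Next we show that the same $X$ explains the other coordinates. For a kept set, put $e_j=b_j+Xa_j$. Let $\theta=\delta_1/(2tK)$, and call a vector $e$ {\em common} if at least $\theta2^D$ pairs $(a,b)\in A$ have $b+Xa=e_0+e$. There are at most $K/\theta$ common vectors. The pair $(a,b)=(a_0+a_j,b_0+b_j)$ lies in $A$ and has $b+Xa=e_0+e_j$. Hence a pair $(a_j,b_j)\in A$ whose $e_j$ is not common occurs with fewer than $\theta2^D$ vectors $a_0$. The sets in which some $e_j$ is not common therefore account for at most a $tK\theta=\delta_1/2$ fraction of the blue elements. By averaging, there are fixed $e_1,\ldots,e_t$ such that for a fraction
\[
(\delta_1/2)(\theta/K)^t\ge\delta_2:=\delta^{C''}
\]
of the tuples $(a_1,\ldots,a_t)$, the family has a set with $b_j=Xa_j+e_j$ for all $j\in[t]$. The constant $C''$ depends only on $t$.

For each $i\in[R]$, choose $y^{(i)}$ by Lemma~\ref{view-lem}(b), and assign the value $\mathrm{Dec}\,y^{(i)}$ to the $i$th variable. Consider any charge $(i_1,i_2,i_3,f)$ of the seed, and let $\omega$ be its value under this assignment. Take $y_h=y^{(i_h)}$. On the sets just found, $\zeta$ is an invertible affine function of $(a_1,\ldots,a_t)$. Thus $\omega$ belongs to
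\[
W=\{\omega\in\Omega:\text{the family covers $(\omega,\zeta)$ for at least a $\delta_2$ fraction of all $\zeta$}\}.
\]
This set does not depend on the seed, and $\wt(W)\le1/(\delta\delta_2)$. It serves at least a $\delta/4$ fraction of the seeds.
\end{proof}

\section{A charging system for graph coloring}
We now encode an NP-complete problem in a bounded charging system with few variables.

\begin{theorem}[Coloring to charging systems]\label{system-thm}
There are absolute constants $C$ and $\epsilon_0>0$ with the following property. Let $H$ be a graph with $N$ edges and no isolated vertices, let $L=\lceil\log\log N\rceil+3$, and let $d_0\ge(\log N)^3$. In randomized time $2^{O(d_0)}$ we can construct a $C$-bounded charging system with $L^{O(L)}$ variables and width $d\in[d_0,2d_0]$ such that:
\begin{compactenum}[(i)]
\item If $H$ is $4$-colorable, then a set of weight $L^{O(L)}$ serves every seed.
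\item Otherwise, with probability at least $0.9$, no set of weight at most $2^{\epsilon_0d}$ serves more than a $2^{-\epsilon_0d}$ fraction of the seeds.
\end{compactenum}
\end{theorem}

We first describe a system with too many seeds, and take a random sample of them at the end.

\subsection{The construction}
Let $q$ be a power of $4$ with $d:=16L\log q\in[d_0,2d_0]$, and let $\bbF=\bbF_q$. Both $N$ and $L^L$ are $q^{o(1)}$.

Name the vertices of $H$ by distinct field elements, and likewise the edges. Let $Q$ be the monic polynomial of degree $N$ that vanishes on the edges. Let $A$ and $B$ be monic of degree $N$, with $A(e)$ and $B(e)$ the endpoints of each edge $e$. Then $H$ is $4$-colorable if and only if some bivariate polynomial $G$ satisfies the identity
\begin{equation}\label{color-eq}
\big(G(A(t),0)+G(B(t),0)\big)^3=1+Q(t)\,G(t,1).
\end{equation}
For one direction, interpolate a coloring with colors in $\bbF_4$ by a polynomial $\chi$. The polynomial $(\chi\circ A+\chi\circ B)^3-1$ vanishes on the edges, so it equals $Q\psi$ for some $\psi$. Take $G(x,y)=(1-y)\chi(x)+y\psi(x)$, which has degree at most $6N^2+1$. For the other direction, (\ref{color-eq}) implies that the values of $G(\cdot,0)$ at adjacent vertices differ by a nonzero element of $\bbF_4$. They properly color each component of $H$ with one coset of $\bbF_4$.

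\paragraph{The trees.}
A {\em node} is a string over $[L]$ of length at most $L$; its length is its depth. We use three copies $c=1,2,3$ of this tree, one for each evaluation of $G$ in (\ref{color-eq}), and usually omit $c$ from the notation. Put $h_r=2^{1+2^{L-r}}$, so that $h_{r+1}^2=2h_r$, $h_L=4$, and $2N^4\le h_1\le 2N^8$.

Each nonempty node $\nu$ has a curve $\sigma_\nu:\bbF\to\bbF^2$. At depth one, $\sigma_\nu(t)$ is $(A(t),0)$, $(B(t),0)$ or $(t,1)$, according to the copy. At depth $r\ge2$ it is $(t,t^{h_r})$.

A seed consists of independent uniform values $\tau_\nu\in\bbF\setminus\{0\}$ for $|\nu|\ge1$, and $\vec p_\nu\in\bbF^2$ for $|\nu|\ge2$. The three copies share these values. For a nonempty node $\nu$ and a child $\nu j$, define
\[
\vec s_\nu=\sigma_\nu(\tau_\nu),\qquad \vec u_{\nu j}=(\vec p_{\nu j}-\vec s_\nu)/\tau_{\nu j}.
\]
Thus the line $t\mapsto\vec s_\nu+t\vec u_{\nu j}$ passes through $\vec p_{\nu j}$ at $t=\tau_{\nu j}$. Within any one copy, replacing some of the $\vec p_\nu$ by the corresponding $\vec u_\nu$ is a bijective change of variables. So the resulting variables are again independent and uniform.

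\paragraph{The intended polynomials.}
If $H$ is $4$-colorable, let $G_\nu=G$ at depth one. Given $G_\nu$ of total degree at most $2h_r$ at depth $r$, define $G_{\nu j}$ by
\[
G_\nu(\vec s_\nu+t\vec u_{\nu j})=G_\nu(\vec s_\nu)+t\cdot G_{\nu j}(t,t^{h_{r+1}}),
\]
with both individual degrees of $G_{\nu j}$ less than $h_{r+1}$. There is exactly one such polynomial, because $2h_r=h_{r+1}^2$. A leaf polynomial has $16$ coefficients.

\paragraph{Variables and constraints.}
Each variable holds at most $16L$ field elements. In each copy we have:
\begin{compactitem}
\item A variable $v_\nu$ for each nonempty node, intended to be $G_\nu(\vec s_\nu)$.
\item A variable $(z_{\mu ij})_{i\in[L]}$ for each $\mu$ with $|\mu|\le L-2$ and each $j\in[L]$. We call $(\mu,j)$ a {\em row}, and $i$ a {\em coordinate} of the row. The intended value of $z_{\mu ij}$ is $G_{\mu i}(\vec p_{\mu ij})$.
\item A variable $(G_{\mu i})_{i\in[L]}$ for each $\mu$ of depth $L-1$, listing $L$ polynomials with individual degrees less than $4$.
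\end{compactitem}
The row variables with $\mu$ empty are {\em shared} by the three copies. We impose the following constraints, each on at most three variables:
\begin{align}
(v^1_i+v^2_i)^3&=1+Q(\tau_i)\,v^3_i &&\text{for }i\in[L],\label{top-eq}\\
z_{\nu j}&=v_\nu+\tau_{\nu j}v_{\nu j} &&\text{for }1\le|\nu|<L,\ j\in[L],\label{step-eq}\\
v_\nu&=G_\nu(\vec s_\nu) &&\text{for }|\nu|=L.\label{leaf-eq}
\end{align}
The superscripts in (\ref{top-eq}) name the copies.

\paragraph{Charges.}
The {\em context} $\Gamma_\mu$ of a nonempty node $\mu$ with $|\mu|<L$ consists of the copy, the node, the values $\tau_\nu$ and $\vec u_\nu$ along the path to $\mu$ (including $\mu$, and wherever defined), and the directions $\vec u_{\mu1},\ldots,\vec u_{\mu L}$. The context of the empty node is empty and is common to the three copies. A context has at most $5L$ field elements. It determines the intended polynomials $G_{\mu1},\ldots,G_{\mu L}$, but it is independent of $\tau_{\mu1},\ldots,\tau_{\mu L}$.

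For each row $(\mu,j)$ and each $J\subseteq[L]$, we charge the {\em row element}
\[
\big(\Gamma_\mu,\ J,\ (\vec p_{\mu ij},z_{\mu ij})_{i\in J}\big),\qquad\text{of weight }\Pr[\Gamma_\mu]\,q^{-2|J|}.
\]
Here $\Pr[\Gamma_\mu]$ is the probability that a random seed gives $\mu$ this context. For each $\mu$ of depth $L-1$, we charge the {\em leaf element} $(\Gamma_\mu,(G_{\mu i})_{i\in[L]})$, of weight $\Pr[\Gamma_\mu]$. The set $\Omega$ consists of all possible row and leaf elements and the two elements used for constraints. Then $|\Omega|=2^{O(d)}$, and all nonzero weights are at least $2^{-O(d)}$.

If $H$ is $4$-colorable, the intended assignments satisfy every constraint. The values in a charged element are then determined by its context, its set $J$ and its points. So each choice of copy, node and $J$ contributes total weight at most $1$. This proves part (i) of Theorem~\ref{system-thm}.

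\subsection{Polynomials in a small relation}
Fix the constants
\[
\beta=\tau_0/100,\qquad\gamma=\beta/2400,\qquad\epsilon_1=\gamma^2/4 .
\]
The polynomials we decode may have larger degrees than the intended ones. Put $\Delta_L=6$ and $\Delta_r=h_{r+1}\Delta_{r+1}+1$. All of these numbers are $N^{O(1)}=q^{o(1)}$.

Consider a node $\nu$ of depth $r$ and a relation $U\subseteq\bbF^2\times\bbF$ with $|U|\le q^{2+\gamma}$. Let $\cP(U)$ be the set of polynomials of total degree at most $\Delta_r$ whose graphs have at least $q^{2-14\beta}$ points in $U$. The {\em trace} of $G\in\cP(U)$ is the univariate polynomial $G\circ\sigma_\nu$. For a trace $g$, let $U^g$ be the set of points of $U$ on the graphs of members of $\cP(U)$ with trace $g$. The trace is {\em strong} if $|U^g|\ge q^{2-\beta}$, and {\em weak} otherwise.

A line is {\em exceptional} if it carries a polynomial of degree at most $\Delta_r$ whose graph has at least $q^{1-4\beta}$ points in $U$, and which is not the restriction of a member of $\cP(U)$.

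\begin{lemma}\label{list-lem}
We have $|\cP(U)|\le q^{16\beta}$. There are at most $q^{2\beta}$ strong traces. At most a $q^{-2\beta}$ fraction of the lines are exceptional.
\end{lemma}
\begin{proof}
Two distinct graphs share at most $\Delta_rq$ points. So $\lceil q^{16\beta}\rceil$ members of $\cP(U)$ would cover at least $q^{2+2\beta}-q^{1+32\beta+o(1)}>|U|$ points of $U$. This gives the first claim. For the same reason $\sum_g|U^g|\le|U|+q^2$, which gives the second.

Suppose the third claim fails. Let $U'$ be $U$ with the graphs of all members of $\cP(U)$ removed. Assign to each exceptional line a polynomial witnessing that it is exceptional, and assign the other lines arbitrary polynomials. A witness loses at most $\Delta_rq^{16\beta}$ points in passing from $U$ to $U'$. So at a random point of a random line, the assigned polynomial has its value in $U'$ with probability at least $q^{-6\beta}/2$.

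At most a $q^{-6\beta}/4$ fraction of the points have more than $4q^{7\beta}$ values in $U'$. Let $f(x,y)$ be a uniformly random value of $U'$ above $(x,y)$ if there is one, and let it be $x^{\Delta_r+1}$ otherwise. Some outcome $f$ agrees with the line polynomials with probability at least $q^{-13\beta}/16$. By Theorem~\ref{ldt-thm}, some $G$ of degree at most $\Delta_r$ agrees with $f$ at $q^{2-13\beta}/32$ or more points. It agrees with $x^{\Delta_r+1}$ at no more than $(\Delta_r+1)q$ points. So its graph has at least $q^{2-14\beta}$ points in $U'$. Then $G\in\cP(U)$, and its graph was removed, a contradiction.
\end{proof}

The two thresholds have different jobs. The long list $\cP(U)$ explains the lines, but only the short list of strong traces is passed to the level above. This keeps the list sizes from growing with the number of levels.

\subsection{Soundness}
Assume that $H$ is not $4$-colorable. Put $\Lambda=q^{\epsilon_1L}$ and fix $W\subseteq\Omega$ of weight at most $\Lambda$. We show that $W$ serves at most a $\Lambda^{-1/2}$ fraction of the seeds.

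A row may have many more than $q$ candidate values in $W$, so no single coordinate is restricted at first. We obtain restrictions by giving up a few coordinates. Fix a context $\Gamma$. For $J\subseteq[L]$, points $\vec p_J$ and values $z_J$, define
\[
\Phi(\vec p_J,z_J)=\mathop{\bbE}_{(\vec p_i)_{i\notin J}}\ \#\big\{(z_i)_{i\notin J}:(\Gamma,[L],(\vec p_i,z_i)_{i\in[L]})\in W\big\}.
\]
A {\em core} is a pair $(J,z_J)$ with $|J|\le\gamma L$. There are at most $q^{2\gamma L}$ cores. Given the context and the points $\vec p_J$, a core defines for each $i\notin J$ the relation
\[
U_i=\big\{(\vec p_i,z_i):\Phi(\vec p_{J\cup\{i\}},z_{J\cup\{i\}})>q^{-\gamma}\Phi(\vec p_J,z_J)\big\}.
\]
The sum of $\Phi(\vec p_{J\cup\{i\}},z_{J\cup\{i\}})$ over $(\vec p_i,z_i)$ is $q^2\Phi(\vec p_J,z_J)$. Hence $|U_i|\le q^{2+\gamma}$. In a row $(\mu,j)$, we apply Lemma~\ref{list-lem} to $U_i$ at the node $\mu i$.

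Call a seed {\em typical} if it has the following two properties.
\begin{compactitem}
\item The context of every row has $\Phi(\emptyset)\le\Lambda^2$, and the context of every node of depth $L-1$ has at most $\Lambda^2$ leaf elements in $W$.
\item In every row, every value $z$ whose $2^L$ row elements all lie in $W$ has $\Phi(\vec p_J,z_J)\ge\Lambda^{-2}$ for all $J$.
\end{compactitem}

\begin{lemma}\label{core-lem}
A seed is typical except with probability $L^{O(L)}/\Lambda$. If $W$ serves a typical seed through some assignment, then every row has a core $(J,z_J)$ such that its assigned values satisfy $(\vec p_i,z_i)\in U_i$ for all $i\notin J$.
\end{lemma}
\begin{proof}
By the choice of weights, each quantity in the first property has expectation at most $\wt(W)\le\Lambda$, and Markov's inequality applies. For the second property, fix a row and $J$. The row's points are uniform given its context. The expected number of $z_J$ whose row element lies in $W$ is at most $\Lambda$. One that has $\Phi(\vec p_J,z_J)<\Lambda^{-2}$ extends to a full row element of $W$ with probability less than $\Lambda^{-2}$ over the remaining points. A union bound over the rows and the sets $J$ proves the first statement.

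For the second, begin with $J=\emptyset$. Add a coordinate, with its assigned value, whenever this multiplies $\Phi$ by at most $q^{-\gamma}$. Since $\Phi$ starts at $\Lambda^2$ or less and never falls below $\Lambda^{-2}$, there are at most $4\epsilon_1L/\gamma=\gamma L$ additions.
\end{proof}

The cores depend on the whole seed, so we will take a union bound over them. Fix a copy, a node $\mu$ with $|\mu|\le L-2$, and an index $j'\in[L]$. A {\em guess} for $(\mu,j')$ consists of:
\begin{compactitem}
\item a core for each row $(\mu,j)$, $j\in[L]$;
\item a value $v_{\mu i}\in\bbF$ for each $i\in[L]$;
\item for each $i\in[L]$, a core for the row $(\mu i,j')$, or if $|\mu|=L-2$, a leaf element of $W$ with context $\Gamma_{\mu i}$.
\end{compactitem}
For a typical seed there are at most $q^{4\gamma L^2+L}$ guesses.

A guess {\em skips} the pair $(i,j)$ if $i$ is in the core of row $(\mu,j)$, or $j$ is in the core of row $(\mu i,j')$. For a pair that is not skipped, let $U_{ij}$ be the relation at coordinate $i$ of row $(\mu,j)$. Let $\cL_{ij}$ be the set of strong traces of the relation at coordinate $j$ of row $(\mu i,j')$. If $\mu ij$ is a leaf, let $\cL_{ij}=\{G_{\mu ij}\circ\sigma_{\mu ij}\}$ instead, using the guessed leaf element. Let $\lambda_{ij}$ be the line $t\mapsto\vec s_{\mu i}+t\vec u_{\mu ij}$.

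The guess {\em spoils} $(i,j)$ if it skips $(i,j)$, or if one of the following occurs.
\begin{compactenum}[(E1)]
\item The direction $\vec u_{\mu ij}$ is zero, or $\lambda_{ij}$ is exceptional for $U_{ij}$, or two distinct traces of members of $\cP(U_{ij})$ agree at $\tau_{\mu i}$.
\item (E1) fails, and for some $g\in\cL_{ij}$ the polynomial $f(t)=v_{\mu i}+tg(t)$ has $(\vec p_{\mu ij},f(\tau_{\mu ij}))\in U_{ij}$ but is not the restriction to $\lambda_{ij}$ of a member of $\cP(U_{ij})$.
\item (E1) fails, and for some weak trace $g$ with $g(\tau_{\mu i})=v_{\mu i}$, the set $U_{ij}^g$ has a point above $\vec p_{\mu ij}$.
\end{compactenum}

\begin{lemma}\label{spoil-lem}
The probability that the seed is typical and some guess, for some copy and some $(\mu,j')$, spoils more than $L^2/100$ pairs is at most $L^{O(L)}q^{-\gamma L}$.
\end{lemma}
\begin{proof}
A guess skips at most $2\gamma L^2\le L^2/400$ pairs. We bound each of the three events by $L^2/400$ pairs as well. We use the following estimate: among at most $M$ independent events of probability at most $q^{-\beta}$, more than $M/400$ occur with probability at most
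\begin{equation}\label{tail-eq}
2^Mq^{-\beta M/400}=2^Mq^{-6\gamma M}.
\end{equation}

{\em Event (E1).} We treat one row $(\mu,j)$ at a time. Fix its context, a core, and the row's points at the core coordinates. This fixes the relations $U_{ij}$. The pairs $(\tau_{\mu i},\vec u_{\mu ij})$, for $i$ outside the core, remain independent and uniform. The direction is zero or horizontal with probability $1/q$. A fixed nonhorizontal line contains $\sigma_{\mu i}(\tau)$ for only $q^{o(1)}$ values of $\tau$, so it equals $\lambda_{ij}$ with probability at most $q^{-2+o(1)}$. By Lemma~\ref{list-lem}, (E1) has probability at most
\[
1/q+q^{-2\beta+o(1)}+q^{32\beta-1+o(1)}\le q^{-\beta}.
\]
Apply (\ref{tail-eq}) with $M=L$, and sum over the $q^{2\gamma L}$ cores. The failure probability is at most $q^{-\gamma L}$.

{\em Event (E2).} Fix all the randomness at depths at most $|\mu|+1$, all the directions $\vec u_{\mu ij}$, and all the points $\vec p_{\mu ijj'}$ if that depth exists. The values $\tau_{\mu ij}$ remain independent and uniform. We have now fixed the contexts of $\mu$ and its children, the lines $\lambda_{ij}$, and the set of guesses. If there are more than $q^{4\gamma L^2+L}$ guesses, the seed is not typical.

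Fix a guess, and also fix $\tau_{\mu ij}$ whenever $i$ is in the core of row $(\mu,j)$. This determines all the $U_{ij}$ and $\cL_{ij}$, and whether (E1) holds. For a pair that is not skipped, (E2) now depends only on $\tau_{\mu ij}$. There are at most $q^{2\beta}$ candidates $f$, each of degree at most $\Delta_{|\mu|+1}$. Since the line is not exceptional, each candidate that is not a restriction succeeds for fewer than $q^{1-4\beta}$ values of $\tau_{\mu ij}$. So (E2) has probability at most $q^{-\beta}$. By (\ref{tail-eq}) with $M=L^2$, the failure probability summed over guesses is at most
\[
q^{4\gamma L^2+L}\,2^{L^2}q^{-6\gamma L^2}\le q^{-\gamma L^2},
\]
because $L\to\infty$.

{\em Event (E3).} Fix all the randomness at depths at most $|\mu|+1$. Fix the cores of the rows $(\mu,j)$, the values $v_{\mu i}$, and the points at the core coordinates. The other points $\vec p_{\mu ij}$ remain independent and uniform. If two distinct traces agree at $\tau_{\mu i}$, then (E3) cannot occur. Otherwise at most one trace takes the value $v_{\mu i}$ there. If that trace $g$ is weak, then $U^g_{ij}$ has a point above $\vec p_{\mu ij}$ with probability less than $q^{-\beta}$. The calculation for (E2) applies again.

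A union bound over the copies, nodes and indices finishes the proof.
\end{proof}

The next lemma is the only place where we use that $H$ is not $4$-colorable.

\begin{lemma}\label{top-lem}
Except with probability $Lq^{-\gamma L}$, the following holds for every row $(\emptyset,j)$ and every core. At most $L/400$ coordinates $i$ outside the core admit $G^1,G^2,G^3\in\cP(U_i)$ that agree at $\vec p_{ij}$ and whose values $v^c_i=G^c(\vec s^{\,c}_i)$ satisfy (\ref{top-eq}).
\end{lemma}
\begin{proof}
Fix $j$, a core, and the points at the core coordinates. The other pairs $(\tau_i,\vec p_{ij})$ are independent and uniform. Two distinct members of $\cP(U_i)$ agree at $\vec p_{ij}$ with probability at most $q^{32\beta-1+o(1)}$. If this does not happen, then $G^1=G^2=G^3$. No polynomial satisfies the identity (\ref{color-eq}), so the probability that some member of $\cP(U_i)$ satisfies it at $t=\tau_i$ is at most $q^{16\beta-1+o(1)}$. The sum of these two bounds is less than $q^{-\beta}$. Apply (\ref{tail-eq}) with $M=L$, and sum over the cores and over $j$.
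\end{proof}

\begin{proof}[Proof of Theorem~\ref{system-thm}(ii)]
Except with probability $\Lambda^{-1/2}$, a seed is typical and avoids the failures in Lemmas~\ref{spoil-lem} and~\ref{top-lem}. Suppose that $W$ serves such a seed. The assignment satisfies all the constraints, since $\Lambda<2^d$. Choose cores by Lemma~\ref{core-lem}, using the same core in all three copies for each shared row. Together with the assignment, these cores determine a guess for each $(\mu,j')$.

For $\nu=\mu i$ of depth less than $L$, call $(\nu,j)$ {\em supported} if $i$ is outside the core of row $(\mu,j)$ and some $G\in\cP(U_{ij})$ with a strong trace satisfies
\[
G(\vec s_\nu)=v_\nu\quad\text{and}\quad G(\vec p_{\nu j})=z_{\nu j}.
\]
If $\nu$ is a leaf, call $(\nu,j)$ supported for every $j$.

We claim that if $(\mu ij,j')$ is supported and the guess for $(\mu,j')$ does not spoil $(i,j)$, then $(\mu i,j)$ is supported. Indeed, $v_{\mu ij}=g(\tau_{\mu ij})$ for some $g\in\cL_{ij}$; at a leaf this is (\ref{leaf-eq}). By (\ref{step-eq}), the polynomial $f(t)=v_{\mu i}+tg(t)$ has $f(\tau_{\mu ij})=z_{\mu ij}$. By Lemma~\ref{core-lem}, $(\vec p_{\mu ij},z_{\mu ij})\in U_{ij}$. Since (E1) and (E2) fail, $f$ is the restriction to $\lambda_{ij}$ of some $G\in\cP(U_{ij})$. Evaluating at $0$ and at $\tau_{\mu ij}$ gives the two required equations. Since (E3) fails, the trace of $G$ is strong. This proves the claim.

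Call a node $\nu$ {\em suspect} if $(\nu,j)$ is unsupported for at least $L/4$ values of $j$. No leaf is suspect. We will nevertheless find, at each depth from $0$ to $L-1$, a node with at least $L/10$ suspect children.

We start at the root. Suppose that $(i,j)$ is supported in all three copies. The three polynomials agree at $\vec p_{ij}$, since $z_{ij}$ is shared, and their values satisfy (\ref{top-eq}). By Lemma~\ref{top-lem}, this happens for at most $L^2/400$ pairs. So in some copy at least $0.33L^2$ pairs are unsupported. If a fraction $\phi$ of the depth-one nodes of that copy are suspect, then $\phi+(1-\phi)/4\ge0.33$. Hence $\phi\ge1/10$.

Now suppose that $\mu$ has depth at most $L-2$ and at least $L/10$ suspect children. Call a triple $(i,j,j')$ spoiled if the guess for $(\mu,j')$ spoils $(i,j)$. At most $L^3/100$ triples are spoiled, so some suspect child $\mu i$ is involved in at most $L^2/10$ of them. Consider a $j$ for which $(\mu i,j)$ is unsupported but $\mu ij$ is not suspect. Then $(\mu ij,j')$ is supported for more than $3L/4$ values of $j'$, and by the claim all of these triples $(i,j,j')$ are spoiled. So there are at most $2L/15$ such $j$. It follows that $\mu i$ has at least $L/4-2L/15>L/10$ suspect children.

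By induction some leaf is suspect, a contradiction. So $W$ serves at most a $\Lambda^{-1/2}$ fraction of the seeds.

Finally, let $\Sigma$ consist of $\lceil10|\Omega|\Lambda^{1/2}\rceil=2^{O(d)}$ independent random seeds. By the Chernoff bound, a fixed $W$ of weight at most $\Lambda$ serves more than a $2\Lambda^{-1/2}$ fraction of them with probability at most $e^{-3|\Omega|}$. A union bound over the $2^{|\Omega|}$ sets $W$ leaves failure probability less than $0.1$. Since $\Lambda=2^{\epsilon_1d/16}$, we may take $\epsilon_0=\epsilon_1/40$. The sampled system is $C$-bounded for an absolute constant $C$, and it can be written down in time $2^{O(d)}$. Sampling does not affect part (i).
\end{proof}

\section{The lower bounds for covering and regression}
Combining the two reductions gives our main theorem.

\begin{theorem}[Red-Blue Set Cover]\label{rbsc-thm}
There are an absolute constant $c>0$ and a randomized almost quasipolynomial-time reduction that maps a graph $H$ to an integer $T\ge1$ and a unit-weight Red-Blue Set Cover instance of size $S$, such that:
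\begin{compactenum}[(i)]
\item If $H$ is $4$-colorable, then some family has coverage $1$ and cost at most $T$.
\item Otherwise, with probability at least $0.9$, every family with coverage at least $S^{-c}$ has cost more than $S^cT$.
\end{compactenum}
Consequently, a randomized quasipolynomial-time $S^c$-approximation for Red-Blue Set Cover would put NP in randomized almost quasipolynomial time.
\end{theorem}
\begin{proof}
The number of variables in Theorem~\ref{system-thm} is $R=2^{O(L\log L)}$, whatever the width. So we can take
\[
d_0=\max\{(\log N)^3,R^{C_0\log\log R}\}=2^{O(L\log^2L)}=(\log N)^{O((\log\log\log N)^2)}
\]
and then apply Theorem~\ref{gadget-thm}. The total time is $2^{O(d)}$, with an absolute constant in the exponent.

If $H$ is $4$-colorable, there is a full cover of cost $L^{O(L)}=2^{o(d)}$. Otherwise, put $\delta=2^{-\epsilon_0d/(2C')}$. A family with coverage at least $\delta$ and cost at most $1/\delta$ would give a set of weight at most $2^{\epsilon_0d}$ that serves a fraction $\delta/4>2^{-\epsilon_0d}$ of the seeds. With probability at least $0.9$ there is no such set.

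To remove the weights, multiply them by $2^{C'd}$, round up, and replace each red element by that many copies. This distorts costs by a factor of at most $2$. The resulting size is $S=2^{\Theta(d)}$, so (i) and (ii) hold for a small enough absolute $c$. The last statement follows because $4$-colorability is NP-complete and $\exp(d^{O(1)})$ is almost quasipolynomial in $N$.
\end{proof}

The same conclusion holds for depth-three Minimum Monotone Satisfying Assignment, which is the same problem written as a circuit~\citep{cmv23}. To obtain an exponent that grows with $k$ in the regression problem, we take a $k$-fold product. Its blue elements, red elements and sets are $k$-tuples of the original ones. Containment is coordinatewise, and weights multiply.

\begin{lemma}\label{product-lem}
Let $\alpha>1$, and suppose that every family with coverage at least $1/\alpha$ has cost more than $\alpha$. Then every family $\cF$ in the $k$-fold product has $\cost(\cF)\ge\alpha^k(\cov(\cF)-k/\alpha)$.
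\end{lemma}
\begin{proof}
We mark some blue elements of the original instance. Let $\cov'$ be the fraction of all blue elements that are covered and unmarked. While some family has $\cost<\alpha\cov'$, mark the blue elements it covers. The union of the families used has cost less than $\alpha$. So in the end less than a $1/\alpha$ fraction of the blue elements are marked, and every family has $\cost\ge\alpha\cov'$.

In the product, let $\cov'$ count only the tuples with no marked coordinate. Then $\cov'\ge\cov-k/\alpha$, and it suffices to prove $\cost\ge\alpha^k\cov'$ by induction on $k$. For a red element $r$, let $\cF_r$ consist of the first $k-1$ components of those members of $\cF$ whose last component contains $r$. For a tuple $\vec b$ of $k-1$ blue elements, let $\cF^{\vec b}$ consist of the last components of those members whose first $k-1$ components cover $\vec b$. Then
\begin{align*}
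\cost(\cF)=\sum_r\wt(r)\cost(\cF_r)&\ge\alpha^{k-1}\sum_r\wt(r)\cov'(\cF_r)\\
&=\alpha^{k-1}\mathop{\bbE}_{\vec b}\big[\mathbf 1[\vec b\text{ unmarked}]\cost(\cF^{\vec b})\big]\ge\alpha^k\cov'(\cF).\qedhere
\end{align*}
\end{proof}

\begin{theorem}[Conditional and reference class regression]\label{reg-thm}
There is an absolute constant $c'>0$ such that the following holds for all fixed $k\ge1$ and $p\ge1$. Suppose that conditional or reference class $\ell_p$ regression with $k$-DNF conditions has an $n^{c'k/p}$-approximation running in time quasipolynomial in $n$ and $1/\epsilon$. Then NP is in randomized almost quasipolynomial time. This holds even for $\mu=3/4$, $\eta=1/5$, a single real attribute, and $|Y|,|Z|\le1$.
\end{theorem}
\begin{proof}
Take the instance of Theorem~\ref{rbsc-thm}, give each red element weight $1/T$, and put $\alpha=\lfloor S^c\rfloor$; we use the soundness of that theorem with this rounded value. Add the empty set to the list of sets, and let $m$ be the length of the list. We use $n=km$ attributes, in $k$ blocks indexed by the sets. Represent a $k$-tuple of elements by the point whose $i$th block indicates the sets that contain its $i$th element.

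Call a term {\em regular} if it consists of one positive literal from each block. The regular terms are exactly the sets of the product instance. To rule out the other terms, add a {\em penalty point} of weight $\alpha^k$ for each Boolean vector that has at most $k$ ones and vanishes on some block. No regular term is true at a penalty point. Every other satisfiable term of at most $k$ literals is true at one, namely the indicator vector of its positive literals. Let $\Theta\le S^{O(k)}$ be the total weight of the red tuples and penalty points.

Define a distribution with $Y=1$ as follows. With probability $0.9$, let $\vec X$ be a uniform blue tuple and let $Z=0$. With probability $0.1$, let $\vec X$ be a red tuple or penalty point, drawn in proportion to its weight, and let $Z$ be a uniform sign. In the second case $\bbE[|a-Z|^p\mid\vec X]\ge1$ for every real $a$, by convexity and symmetry. Put $\epsilon=(9\Theta)^{-1/p}$. For the reference class version, let $\vec x^*$ indicate the empty set in each block. The regular term true at $\vec x^*$ has probability zero, so it can be added to any condition at no cost.

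If $H$ is $4$-colorable, the product of $k$ covers of cost at most $1$ is a $k$-DNF of probability at least $0.9=(1+\eta)\mu$. The rule $a=0$ has loss at most $\epsilon$ on it.

Otherwise, assume that Theorem~\ref{rbsc-thm}(ii) holds, and consider a $k$-DNF of probability at least $(1-\eta)\mu=0.6$. It covers more than half of the blue tuples. Either it is true at a penalty point, or Lemma~\ref{product-lem} applies to its terms. In both cases it covers weight at least $\alpha^k/4$. So the $p$th power of the loss of every rule on it is at least
\[
\frac{\alpha^k}{40\Theta}\ge\frac{\alpha^k}{5}\,\epsilon^p>n^{ck/2}\epsilon^p,
\]
where we used $n\le k(S+1)$ and that $S$ is large.

The distribution is explicit and has support of size $S^{O(k)}$. We can therefore run the supposed algorithm on samples from it and evaluate the output. With $c'=c/2$, this decides whether $H$ is $4$-colorable, with bounded error, in time quasipolynomial in $S$.
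\end{proof}

\section{Directions for future work}
The most immediate question is whether a polynomial factor is NP-hard. Our reduction misses quasipolynomial time by two factors of $\log\log\log N$ in the exponent of $\log N$. One comes from branching $L$ ways at each level. The other comes from Lemma~\ref{rs-lem}, and would disappear given graphs with polynomially many induced matchings of linear size. Theorem~\ref{gadget-thm} uses the graph only through Lemma~\ref{view-lem}, so any linear-algebraic substitute for that lemma would do as well.

Second, our sets contain polynomially many red elements, and the proof depends on this. It gives no constant-query PCP, and so does not apply to Label Cover. Can the collisions of wrong answers be exploited there too?

Third, the constant $c$ is far from the exponent $1/4$ that follows from the Dense versus Random conjecture. Finally, Theorem~\ref{reg-thm} concerns algorithms that return a $k$-DNF. It leaves open whether a polynomial blow-up is necessary when the condition may be an arbitrary efficiently computable function.

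\end{document}
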